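# Sharp Pointwise Error Bounds for Low-Rank Approximation of Weighted Tree Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rabusseau, Balle and Cohen reduce a weighted tree automaton from $n$ to $k$ states by truncating a canonical form. They bound the error on a tree $t$ by $n^{|t|}s_{k+1}$, where $s_{k+1}$ is the largest discarded Hankel singular value. We show that the true worst-case factor is $\Theta(\sqrt{\min\{|t|,k,n-k\}})$. The lower bound is attained by a probabilistic context-free grammar with an arbitrarily large spectral gap. For string automata the factor is only logarithmic in the same minimum, and this is also sharp. If leaves may carry unit vectors in place of letters, these rates of growth in the input size are unavoidable for every $k$-state automaton. On ordinary trees the growth can be removed: $O(k\log^2(2k)/\varepsilon^2)$ states suffice for error $(1+\varepsilon)s_{k+1}$ on all trees at once. No number of states depending only on $k$ guarantees a factor below $1/2$.

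## 1 Introduction

Weighted tree automata (WTA) assign real weights to trees, and they include probabilistic context-free grammars (PCFG). The cost of parsing grows with the number of states, so one would like to replace a large automaton by a small one that gives nearly the same weight to every tree. Rabusseau et al. (2016) do this with a canonical form, the singular value tree automaton (SVTA). Its $n$ states correspond to the singular values $s_1\ge\dots\ge s_n$ of the Hankel matrix, and the first $k$ are kept. Their error guarantee (Theorem 7 and Proposition 3 of the arXiv version) rests on the estimate
$$|f(t)-\hat f(t)|\le n^{|t|}\,s_{k+1},$$
where $|t|$ is the number of nodes. For their grammar with 211 nonterminals, the factor exceeds $10^{20}$ on a five-word sentence.

We determine how far this factor can be lowered. The table gives the worst-case ratio of the error to $s_{k+1}$ on inputs of size at most $M$. A *soft* input carries unit vectors of $\mathbb R^\Sigma$ in place of letters, as when an automaton is viewed as a multilinear network (Li et al., 2020).

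| Approximation | Inputs | Trees | Strings |
|---|---|---|---|
| Truncation to $k$ states | ordinary | $\Theta(\sqrt{\min\{M,k,n-k\}})$ | $\Theta(\log\min\{M,k,n-k\})$ |
| Best $k$-state automaton (worst $k,n$) | soft | $\Theta(\sqrt M)$ | $\Theta(\log M)$ |
| Best automaton with $O(k\log^2(2k)/\varepsilon^2)$ states | ordinary, any size | between $\frac12$ and $1+\varepsilon$ | between $\frac12$ and $1+\varepsilon$ |

In particular, the error of a truncation has a bound that involves neither the tree size, the alphabet, nor $n$. Even so, truncation is exponentially worse on trees than on strings. Section 3 gives the upper bounds and Section 4 the matching examples. Section 5 achieves the last row by changing where the truncation is applied. The longer proofs are in the appendices.

The closest earlier result concerns strings. Balle et al. (2019) proved $\|f-\hat f\|_2^2\le\sum_{i>k}s_i^2$, which gives a pointwise factor $\sqrt{n-k}$. We replace this factor by its logarithm. Balle and Rabusseau (2022) developed the tree theory further, but to our knowledge their bounds still depend on tree size and have no matching lower bounds. For strings over one letter, the theorem of Adamyan, Arov and Krein gives error $s_{k+1}$ with $k$ states, even in operator norm (Lacroce et al., 2024). Lacroce et al. (2022) ask for an extension to several letters. The last row of the table is a pointwise counterpart, with extra states, for all alphabets and for trees. Entrywise bounds for tensor trains (Savostyanov, 2014; Budzinskiy, 2024) concern a tensor of one fixed order and deteriorate as the order grows. Fahrbach and Ghadiri (2025) give tight examples for the higher-order SVD in Frobenius norm.

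Several ingredients come from elsewhere. Inserting projections one node at a time is the standard analysis of hierarchical SVD (Grasedyck, 2010; Oseledets, 2011). Appendix A uses the quadratic $K$-functional of interpolation theory (see Donoghue, 1967). The tree example follows the pattern of the W state (Dür et al., 2000). The string example adapts the Hilbert-matrix example for triangular truncation (Kwapień and Pełczyński, 1970). Leverage scores are standard in matrix approximation (Mahoney, 2011).

### 1.1 Notation

Let $\mathfrak T$ be the set of full binary trees with leaves labelled in a finite alphabet $\Sigma$. Let $\mathfrak C$ be the set of contexts, that is, trees in which one leaf is a hole $*$. We write $c[t]$ for the result of filling the hole with $t$, and $t_v$ for the subtree of $t$ at node $v$.

Letters, trees and contexts are identified with basis vectors of the corresponding $\ell^2$ spaces. The pairing $(t_1,t_2)$ extends bilinearly, with $\|(\xi,\xi')\|=\|\xi\|\|\xi'\|$. Functions on trees extend linearly to finite combinations of trees, and hence to soft trees.

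The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the Euclidean or operator norm, the Frobenius norm and the nuclear norm. We often use $\|Z\|_*\le\sqrt{\operatorname{rank}Z}\,\|Z\|_F$.

## 2 Singular Value Tree Automata and Their Truncation

This section recalls the canonical form and introduces two norms adapted to it.

### 2.1 The Canonical Form

A WTA with $n$ states consists of vectors $\alpha$ and $\omega_\sigma$ ($\sigma\in\Sigma$) in $\mathbb R^n$, and a bilinear product $x\circ y=T(x\otimes y)$ with $T\in\mathbb R^{n\times n^2}$. It computes $f(t)=\alpha^\top\omega(t)$, where
$$\omega(\sigma)=\omega_\sigma,\qquad\omega((t_1,t_2))=\omega(t_1)\circ\omega(t_2).$$
The Hankel matrix is $H_f(c,t)=f(c[t])$. Its rank, called the rank of $f$, is the least number of states that computes $f$ (Bozapalidis and Louscou-Bozapalidou, 1983).

Placing a vector $x$ in the hole of $c$ produces an output $\alpha(c)^\top x$. Hence $H_f=PS$, where $P$ has rows $\alpha(c)^\top$ and $S$ has columns $\omega(t)$.

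Throughout, $f$ has rank $n$ and $H_f$ has a reduced SVD $UDV^\top$ with $D=\operatorname{diag}(s_1,\dots,s_n)$. By Theorems 2 and 3 of Rabusseau et al. (2016), the SVD exists if $\sum_t|t||f(t)|<\infty$, and whenever it exists some $n$-state WTA for $f$ has
$$P=UD^{1/2},\qquad S=D^{1/2}V^\top .$$
This is the SVTA, and we work with it from now on.

Fix $1\le k<n$, put $s=s_{k+1}$, and let $\Pi\in\mathbb R^{n\times n}$ project onto the first $k$ coordinates. The *truncation* is the $k$-state WTA that applies $\Pi$ at every node:
$$\hat\omega(\sigma)=\Pi\omega_\sigma,\qquad\hat\omega((t_1,t_2))=\Pi(\hat\omega(t_1)\circ\hat\omega(t_2)),\qquad\hat f(t)=\alpha^\top\hat\omega(t).$$
Let $Q=V\Pi V^\top$. Since $\Pi S=SQ$ and $S\xi\circ S\xi'=S(\xi,\xi')$, we also have
$$\hat f(t)=\langle f,\xi(t)\rangle,\qquad\xi(\sigma)=Q\sigma,\qquad\xi((t_1,t_2))=Q(\xi(t_1),\xi(t_2)).\tag{1}$$

### 2.2 Two Norms on the State Space

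Put $\|x\|_+^2=x^\top Dx$ and $\|x\|_-^2=x^\top D^{-1}x$. The projection $\Pi$ is orthogonal for both. A matrix is *doubly contractive* if it increases neither norm.

**Lemma 1.** *The following hold.*

(a) $\sum_t\omega(t)\omega(t)^\top=D$ *and* $\|S\xi\|_-\le\|\xi\|$. *Every* $x$ *equals* $S\xi$ *for some* $\xi$ *with* $\|\xi\|=\|x\|_-$. *Also* $|\alpha^\top x|\le\|x\|_+$ *and* $\|(I-\Pi)x\|_+\le s\|x\|_-$.

(b) $\|x\circ y\|_-\le\|x\|_-\|y\|_-$ *and* $\|x\circ y\|_+\le\min\{\|x\|_+\|y\|_-,\ \|x\|_-\|y\|_+\}$.

(c) $\sum_t\|\Pi\omega(t)\|_-^2=k$ *and* $\sum_t\|\hat\omega(t)\|_-^2\le k$.

*Proof.* Part (a) follows from the formulas for $P$ and $S$, noting that $\|x\|_+=\|Px\|$ and that $\alpha^\top$ is a row of $P$.

For (b), write $x=S\xi$ and $y=S\xi'$ as in (a). The first bound follows from $x\circ y=S(\xi,\xi')$. The contexts $c[(*,\tau)]$ are distinct for distinct pairs $(c,\tau)$, so Cauchy–Schwarz gives
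$$\|x\circ y\|_+^2=\sum_c\Big(\sum_\tau\xi'(\tau)\,\alpha(c[(*,\tau)])^\top x\Big)^2\le\|\xi'\|^2\|Px\|^2 .$$
The remaining bound is symmetric.

The equality in (c) follows from (a). The map $\mathcal F(G)=\sum_\sigma\omega_\sigma\omega_\sigma^\top+T(G\otimes G)T^\top$ is monotone on positive semidefinite matrices, and splitting trees at the root shows $\mathcal F(D)=D$. Let $G_h$ be the sum of $\hat\omega(t)\hat\omega(t)^\top$ over trees of depth less than $h$. Then $G_0=0$ and $G_{h+1}=\Pi\mathcal F(G_h)\Pi$. By induction $G_h\preceq\Pi D\Pi\preceq D$, so $\operatorname{tr}(D^{-1}G_h)\le k$. ∎

In particular, $\omega(t)$ and $\hat\omega(t)$ have $\|\cdot\|_-$ at most one, even when $t$ is soft.

### 2.3 Strings

A string automaton computes $f(w)=\alpha^\top\omega(w)$, where $\omega(\sigma w)=A_\sigma\omega(w)$ and $\omega(\lambda)$ is given for the empty string $\lambda$. Prefixes play the role of contexts. The same factorization defines its canonical form (Balle et al., 2019), and the truncation applies $\Pi$ to $\omega(\lambda)$ and after each letter. Lemma 1(a) remains true. So does (1), with $\xi(\lambda)=Q\lambda$ and $\xi(\sigma w)=Q(\sigma\,\xi(w))$.

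From $SS^\top=P^\top P=D$ we get
$$\sum_\sigma A_\sigma DA_\sigma^\top\preceq D,\qquad\sum_\sigma A_\sigma^\top DA_\sigma\preceq D.\tag{2}$$
For a unit vector $x\in\mathbb R^\Sigma$, Cauchy–Schwarz shows that $B=\sum_\sigma x(\sigma)A_\sigma$ and $B^\top$ both contract $\|\cdot\|_+$. Since $\|\cdot\|_-$ is the dual norm, $B$ is doubly contractive.

## 3 Upper Bounds on the Error of a Truncation

We first bound the error that accumulates along a single path. A *spine* is a sequence of trees $t_0,\dots,t_L$ in which each $t_j$ is $(t_{j-1},\tau_j)$ or $(\tau_j,t_{j-1})$. Its $j$th *step* $B_j$ is the map $x\mapsto x\circ\omega(\tau_j)$ or $x\mapsto\omega(\tau_j)\circ x$, respectively. For strings, $t_j=\sigma_jt_{j-1}$ and $B_j=A_{\sigma_j}$. Steps are doubly contractive.

**Theorem 1.** *Let $B_1,\dots,B_L$ be doubly contractive, let $\|x\|_-\le1$, and put $\rho=\|\Pi x\|_-$. Then*
$$\|B_L\cdots B_1x-(\Pi B_L)\cdots(\Pi B_1)\Pi x\|_+\le\big(1+11\rho(1+\ln R)\big)s$$
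*with $R=\sqrt{L+1}$. If $x=\omega(t_0)$ and the $B_j$ are the steps of a spine starting at $t_0$, the bound also holds with $R=\sqrt{n-k}$ and with $R=5k$.*

*Proof.* See Appendix A. ∎

The logarithm arises because the $B_j$ contract a whole family of norms between $\|\cdot\|_-$ and $\|\cdot\|_+$. The error is controlled by one Taylor coefficient of an analytic function, and this family keeps the function small on the real axis.

Taking $x=\omega(\lambda)$ and using Lemma 1(a) gives the bound for strings.

**Theorem 2.** *Every string $w$ satisfies $|f(w)-\hat f(w)|\le(12+11\ln R)\,s$, where $R=\min\{\sqrt{|w|+1},\sqrt{n-k},5k\}$. For soft strings the bound holds with $R=\sqrt{|w|+1}$.*

In a tree, errors made in different branches can reinforce each other. The next theorem limits this effect.

**Theorem 3.** *Every tree $t$ satisfies*
$$|f(t)-\hat f(t)|\le\min\Big\{\sqrt{|t|},\ \sqrt{n-k},\ \sqrt{2k}+57\ln k+42\Big\}\,s .$$
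*The first two bounds also hold for soft trees.*

*Proof.* See Appendix B. ∎

The earlier analysis certifies accuracy $\varepsilon$ on trees with about $\log(\varepsilon/s)/\log n$ nodes. Theorem 3 certifies it up to $(\varepsilon/s)^2$ nodes, and on all trees once $\varepsilon/s$ exceeds a constant multiple of $\sqrt k$.

## 4 Lower Bounds

We now show that Theorems 2 and 3 are sharp up to constant factors. In the tree example, truncation slightly rotates the vectors at $m$ different leaves, and all $m$ rotations push the output in the same direction.

**Theorem 4.** *Let $m\ge2$ and $k=8m-3$. There are PCFG distributions $f$ of rank $k+m$, with $s_k/s_{k+1}$ arbitrarily large, for which the following hold.*

(i) *Some tree $t$ with $4m-1$ nodes has $f(t)=0$ and $\hat f(t)\ge\sqrt{m/e}\;s$.*

(ii) *Every WTA with at most $k$ states differs from $f$ by at least $\frac12\sqrt{m/e}\;s$ on some soft tree with at most $8m$ nodes.*

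*The error in (i) also occurs over a two-letter alphabet, with $k=O(m)$, $n-k=m$ and $|t|=O(m\log m)$.*

*Proof.* See Appendix C. ∎

**Theorem 5.** *Let $m\ge3$ and $k=2m+4$. There is a finitely supported $f:\{a,b\}^*\to\mathbb R$ of rank $n$, with $k<n\le k+m^2$ and $s_k>s_{k+1}$, for which the following hold.*

(i) *The truncation errs by at least $\frac16\ln(m/2)\,s$ on the string $a^{m+2}$.*

(ii) *Every automaton with at most $k$ states errs by at least $\frac1{12}\ln(m/2)\,s$ on some soft string of length at most $2m+4$.*

*Proof.* See Appendix D. ∎

Parts (ii), together with Theorems 2 and 3, give the second row of the table. For the first row, let $E(M,k,d)$ be the supremum of $|f(t)-\hat f(t)|/s_{k+1}$ over all alphabets, all $f$ of rank $k+d$, and all trees with $|t|\le M$. Define $E_{\rm str}$ in the same way for strings.

**Theorem 6.** *If $N=\min\{M,k,d\}\ge16$, then, with absolute constants,*
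$$E(M,k,d)=\Theta(\sqrt N),\qquad E_{\rm str}(M,k,d)=\Theta(\log N).$$
*Moreover, let $k=8m-3$ with $m\ge2$. For every $K\ge k$, there is a PCFG whose truncation to $K$ states errs by at least $\frac1{10}\sqrt k\,s_{k+1}$ on some tree.*

*Proof.* See Appendix E. ∎

## 5 Delayed Truncation

By the last part of Theorem 6, keeping more singular vectors does not remove the factor $\sqrt k$. Extra states are better spent on postponing the first projection.

Call $\|\Pi\omega(t)\|_-^2$ the *leverage* of $t$, and fix $0<\eta<1$. A tree is *heavy* if all its subtrees, itself included, have leverage above $\eta$. Otherwise it is *light*. By Lemma 1(c), there are fewer than $k/\eta$ heavy trees. The following automaton evaluates them exactly and projects only at light subtrees.

**Algorithm 1** (`DelayedTruncation`). *Input:* an SVTA, $k$ and $\eta$.

1. Let $\mathcal H$ be the set of letters with leverage above $\eta$.
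2. While some $(t_1,t_2)\notin\mathcal H$ with $t_1,t_2\in\mathcal H$ has leverage above $\eta$, add it to $\mathcal H$.
3. Take the state space $\mathbb R^{\mathcal H}\oplus\operatorname{range}\Pi$. Let $J$ map it linearly to $\mathbb R^n$, sending the basis vector $\mathbf e_t$ to $\omega(t)$ and fixing $\operatorname{range}\Pi$.
4. Define the product of $\mathbf e_{t_1}$ and $\mathbf e_{t_2}$ as $\mathbf e_{(t_1,t_2)}$ when $(t_1,t_2)\in\mathcal H$. For every other pair of basis vectors $x,y$, define it as $\Pi(Jx\circ Jy)$.
5. Give $\sigma$ the vector $\mathbf e_\sigma$ if $\sigma\in\mathcal H$, and $\Pi\omega_\sigma$ otherwise. Return this WTA, with $J^\top\alpha$ in place of $\alpha$.

At most $|\Sigma|+(k/\eta)^2$ trees need to be tested. Let $\tilde f$ be the function computed by the output.

**Theorem 7.** *The output has at most $(1+1/\eta)k$ states, and*
$$\sup_{t\in\mathfrak T}|f(t)-\tilde f(t)|\le\frac{1+11\sqrt\eta\,(1+\ln 5k)}{1-\sqrt\eta}\;s .$$
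*Conversely, for all $k\ge2$, $K$ and $c<1/2$, there is an $f$ that no $K$-state automaton approximates uniformly within $c\,s_{k+1}$. Both statements also hold for strings.*

*Proof.* See Appendix F. ∎

With $\eta=1/2$, we get $3k$ states and error $O(\log 2k)\,s$, where an SVTA truncation of the same size can err by $\Omega(\sqrt k)\,s$. For $0<\varepsilon\le1$, the choice $\sqrt\eta=\varepsilon/(12(1+\ln5k))$ gives error at most $(1+\varepsilon)s$.

This is a stable form of the rank theorem of Section 2.1. If $H_f$ is within $\delta$ in operator norm of an arbitrary matrix of rank $k$, then it is entrywise within $(1+\varepsilon)\delta$ of a *Hankel* matrix of rank $O(k\log^2(2k)/\varepsilon^2)$.

## 6 Conclusion

The worst-case pointwise error of truncation is a square root for trees and a logarithm for strings, in each of the three parameters $M$, $k$ and $n-k$. On soft inputs, no $k$-state method improves the dependence on $M$. On ordinary inputs, delayed truncation comes within a factor $2+2\varepsilon$ of the best possible guarantee, with a polylogarithmic overhead in states.

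Two questions remain open. We do not know whether $O(k)$ states, or exactly $k$, suffice for error $O(s_{k+1})$ on ordinary inputs. We also do not know whether the guarantee of Theorem 7 can be met by a probability distribution when $f$ is one.

## A Proof of Theorem 1

Put $x_0=x$ and $y_0=\Pi x$. For $1\le j\le L$, put
$$x_j=B_jx_{j-1},\qquad y_j=\Pi B_jy_{j-1},\qquad r_j=(I-\Pi)B_jy_{j-1}.$$
We must bound $\|x_L-y_L\|_+$. By Lemma 1(a), $\|x_0-y_0\|_+\le s$. This settles the case $\rho=0$, so assume $\rho>0$. Since $\|y_j\|_-^2+\|r_j\|_-^2\le\|y_{j-1}\|_-^2$, we have $\sum_j\|r_j\|_-^2\le\rho^2$.

For $i>k$, define
$$\beta_i=s_i/s\in(0,1],\qquad c_i=\frac1{s_i}\sum_{j=1}^Lx_j(i)\,r_j(i).$$

**Lemma 2.** *For each value of $R$ in Theorem 1, $\sum_{i>k}|c_i|\le R\rho$.*

*Proof.* Let $X$ and $Z$ have columns $D^{-1/2}x_j$ and $D^{-1/2}r_j$, for $1\le j\le L$. The $c_i$ are diagonal entries of $XZ^\top$, so
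$$\sum_i|c_i|\le\|XZ^\top\|_*\le\|X\|_F\|Z\|_F\le\sqrt L\,\rho .$$

For a spine, $x_j=\omega(t_j)$ and the $t_j$ are distinct. Thus $\|X\|\le1$ by Lemma 1(a), and it suffices to bound $\|Z\|_*$. As $Z$ has rank at most $n-k$, we get $\|Z\|_*\le\sqrt{n-k}\,\rho$.

For the last value of $R$, sum over all possible steps $B$, that is, over all trees $\tau$ and both sides. By Lemma 1(a), each side contributes $\sum_{t_1,t_2}\omega((t_1,t_2))\omega((t_1,t_2))^\top\preceq D$ to $\sum_BBDB^\top$. Hence $\sum_BBDB^\top\preceq2D$, which also holds for strings by (2). It follows that
$$\sum_B\|D^{-1/2}\Pi BD^{1/2}\|_F^2\le2k .$$
So at most $8k$ steps have $\|D^{-1/2}\Pi BD^{1/2}\|>1/2$. Call these steps *strong*.

Each $r_j$ lies in the range of $(I-\Pi)B_j\Pi$, which has dimension at most $k$. The columns of $Z$ at strong steps therefore form a matrix of rank at most $8k^2$ and nuclear norm at most $\sqrt8\,k\rho$.

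At any other step, $\|r_j\|_-\le\|y_{j-1}\|_-$ and $\|y_j\|_-\le\frac12\|y_{j-1}\|_-$. The norms of the remaining columns thus sum to at most $2\rho$. Altogether $\|Z\|_*\le(\sqrt8\,k+2)\rho\le5k\rho$. ∎

**An energy inequality.** We have $(x_j-y_j)-r_j=B_j(x_{j-1}-y_{j-1})$ and $\langle y_j,r_j\rangle_+=0$. Expanding the squared norm of the left side gives
$$\|x_j-y_j\|_+^2\le\|x_{j-1}-y_{j-1}\|_+^2+2\langle x_j,r_j\rangle_+ .$$
Summing over $j$,
$$\|x_L-y_L\|_+^2\le s^2\Big(1+2\sum_{i>k}c_i\beta_i^2\Big).\tag{3}$$
The sum in (3) is the coefficient of $z^2$ in the even rational function
$$G(z)=\sum_{i>k}c_i\,\frac{\beta_i^2z^2}{1+\beta_i^2z^2}.$$

**A bound on the real axis.** For real $z\ne0$, define
$$\|v\|_z^2=\min_{v=v'+v''}\Big(\|v'\|_-^2+\frac{z^2}{s^2}\|v''\|_+^2\Big)=\sum_{i=1}^n\frac{(zs_i/s)^2}{1+(zs_i/s)^2}\,\frac{v(i)^2}{s_i}.$$
The first expression shows that $\Pi$ and every $B_j$ contract this norm. It also gives $\|y_0\|_z\le\rho$ and $\|x_0\|_z^2\le\rho^2+z^2$. The second expression shows that $G(z)=\sum_j\langle x_j,r_j\rangle_z$.

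On sequences $v=(v_0,\dots,v_L)$, consider the symmetric bilinear form
$$[v,w]=\langle v_L,w_L\rangle_z+\sum_{j=1}^L\big(\langle v_{j-1},w_{j-1}\rangle_z-\langle B_jv_{j-1},B_jw_{j-1}\rangle_z\big).$$
It is positive semidefinite because the $B_j$ are contractions. For the sequences $(x_j)$ and $(y_j)$, telescoping gives
$$[x,x]=\|x_0\|_z^2,\qquad[y,y]\le\|y_0\|_z^2,\qquad[x,y]=\langle x_0,y_0\rangle_z-G(z).$$
By Cauchy–Schwarz,
$$|G(z)|\le2\|x_0\|_z\|y_0\|_z\le2\rho\,|z+\mathrm i\rho|.\tag{4}$$
The resulting bound on $|G(z)|$ holds at $z=0$ too, since $G(0)=0$.

**Continuation off the axis.** If $|\operatorname{Im}\zeta|\le1/2$, then $|1+\zeta^2|\ge\operatorname{Re}(1+\zeta^2)\ge|\zeta|^2$. By Lemma 2, $G$ is therefore analytic and bounded by $R\rho$ on the strip $|\operatorname{Im}z|\le1/2$.

The function $G(z)/(z+\mathrm i\rho)$ is bounded and analytic on $0\le\operatorname{Im}z\le1/2$. Its modulus is at most $2\rho$ on the lower edge, by (4), and at most $2R\rho$ on the upper edge. Hadamard's three-lines theorem bounds it by $2\rho R^{2\operatorname{Im}z}$.

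Put $\Lambda=1+\ln R$ and $h=1/(2\Lambda)$, so that $R^{2h}\le e$. Since $G$ is even, $|G(z)|\le2e\rho(\rho+h)$ on the whole circle $|z|=h$. Cauchy's estimate gives
$$\Big|\sum_{i>k}c_i\beta_i^2\Big|\le\frac{2e\rho(\rho+h)}{h^2}=4e\rho\Lambda+8e\rho^2\Lambda^2 .$$
By (3), $\|x_L-y_L\|_+\le(1+4e\rho\Lambda)s$, and $4e<11$. ∎

## B Proof of Theorem 3

Let $t$ be a soft tree. List its nodes $v_1,\dots,v_{|t|}$ with children before parents. At *stage* $j$, evaluate $t$ with $\Pi$ applied at $v_1,\dots,v_j$ only, and call the output $F_j$. Then $F_0=f(t)$ and $F_{|t|}=\hat f(t)$.

The *front* at stage $j$ consists of those nodes among $v_1,\dots,v_j$ that have no parent among them. A front node $v$ carries the vector $\hat\omega(t_v)$. Let $\mu_j$ be the product of $\|\hat\omega(t_v)\|_-^2$ over the front, with $\mu_0=1$. Let $r_j$ be the vector removed by $\Pi$ at $v_j$. It depends only on the subtree $t_{v_j}$.

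**Lemma 3.** *Let $\mathcal J$ be a nonempty set of indices with least element $j_0$. If the vectors $r_j$, $j\in\mathcal J$, span a space of dimension at most $p$, then*
$$\Big|\sum_{j\in\mathcal J}(F_{j-1}-F_j)\Big|\le s\sqrt{p\,\mu_{j_0-1}} .$$

*Proof.* At stage $j-1$, replace the subtree at $v_j$ by a hole. Replace each remaining front subtree $t_v$ by a vector $\xi\in\ell^2(\mathfrak T)$ with $S\xi=\hat\omega(t_v)$ and $\|\xi\|=\|\hat\omega(t_v)\|_-$. Multilinear expansion gives $\kappa_j\in\ell^2(\mathfrak C)$ with
$$F_{j-1}-F_j=\kappa_j^\top Pr_j .$$
The norm $\gamma_j=\|\kappa_j\|$ is the product of the norms of the substituted vectors. Every context in the support of $\kappa_j$ has its hole at the address of $v_j$, meaning the same left/right path from the root. Hence the $\kappa_j$ are pairwise orthogonal.

Before projection, the vector at $v_j$ has squared norm $\|\hat\omega(t_{v_j})\|_-^2+\|r_j\|_-^2$. By Lemma 1, this is at most the product of the squared norms at its children, or at most one for a leaf. Multiplying by $\gamma_j^2$ gives
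$$\mu_j+\gamma_j^2\|r_j\|_-^2\le\mu_{j-1}.$$

Discard the indices with $\gamma_j=0$. For the other $j\in\mathcal J$, let $X$ have columns $U^\top\kappa_j/\gamma_j$ and let $Z$ have columns $\gamma_jD^{-1/2}r_j$. Then $\|X\|\le1$, $\operatorname{rank}Z\le p$ and $\|Z\|_F^2\le\mu_{j_0-1}$. The sum in the lemma equals $\operatorname{tr}(X^\top D(I-\Pi)Z)$, whose modulus is at most $s\|Z\|_*$. ∎

Taking all indices and $p=\min\{|t|,n-k\}$ proves the first two bounds.

For the third, let $t$ be an ordinary tree. Call a node $v$ *big* if $\|\hat\omega(t_v)\|_-^2>1/2$, and *small* otherwise. By Lemma 1(b), descendants of big nodes are big. List the big nodes first and then the small nodes, each group in post-order.

**Big nodes.** By Lemma 1(c), they carry at most $2k$ distinct subtrees. By Lemma 3, they contribute at most $\sqrt{2k}\,s$.

**Runs of small nodes.** In post-order, a small node other than the root is followed either by its parent or by a small node with no small child. The small nodes therefore split into consecutive *runs*, numbered $0,1,\dots$. Each run starts at a small node with no small child and climbs from child to parent.

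No starting node is an ancestor of another. By Lemma 1(b), it follows that $\mu\le2^{-i}$ just before run $i$. Call the first $k^3$ nodes of a run *early* and any others *late*.

**Early nodes.** Let $w_0,\dots,w_L$ be the early nodes of run $i$. Just before the run, the front contains the children of $w_0$, if any, and the siblings of $w_0,\dots,w_{L-1}$.

The outputs before and after processing $w_0,\dots,w_L$ are both multilinear in the vectors on that front. If one of these vectors is zero, both outputs vanish. Otherwise normalize each to have $\|\cdot\|_-=1$, which extracts a factor at most $2^{-i/2}$.

Theorem 1 now applies with $R\le k^{3/2}$. It shows that the vector at $w_L$ changes by at most $(12+16.5\ln k)s$ in $\|\cdot\|_+$. By Lemma 1(a) and (b), the output changes by no more than this. Summing over $i$, the early nodes contribute at most
$$\frac{12+16.5\ln k}{1-2^{-1/2}}\,s\le(41+57\ln k)\,s .$$

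**Late nodes.** These are internal, so their vectors $r_j$ lie in the span of the vectors $(I-\Pi)(\Pi x\circ\Pi y)$. This span has dimension at most $k^2$.

Let $v_{j_0}$ be the first late node, if there is one. The $k^3$ nodes just before it carry nested, hence distinct, subtrees. Their values $\|\hat\omega\|_-^2$ are nonincreasing and sum to at most $k$. The last of them is on the front at stage $j_0-1$, so $\mu_{j_0-1}\le k^{-2}$. By Lemma 3, all late nodes together contribute at most $s$.

Adding the three contributions completes the proof. ∎

## C Proof of Theorem 4

The lower bounds against arbitrary automata use the following lemma, which holds for trees and for strings.

**Lemma 4.** *Let $f_0$ have finite support and rank $k$. Fix a finite block of $H_{f_0}$ containing all its nonzero entries. Let $\kappa$ and $\xi$ be supported on the rows and columns of this block, with $\kappa^\top H_{f_0}=0$ and $H_{f_0}\xi=0$. If $g$ has rank at most $k$ and $H_g$ is entrywise within $\delta$ of $H_{f_0}$ on the block, then $\kappa^\top H_g\xi=O(\delta^2)$ as $\delta\to0$, uniformly in $g$.*

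*Proof.* Choose an invertible $k\times k$ submatrix of $H_{f_0}$. For small $\delta$, the corresponding submatrix $N$ of $H_g$ has a uniformly bounded inverse. Border $N$ with the row combination $\kappa$ and the column combination $\xi$ of $H_g$. This gives
$$\begin{pmatrix}N&y\\x^\top&\kappa^\top H_g\xi\end{pmatrix},\qquad x,y=O(\delta).$$
This matrix has rank at most $k$, so $\kappa^\top H_g\xi=x^\top N^{-1}y$. ∎

Here and in Appendix D, let $\theta\in(0,\pi/2)$ satisfy $\sin\theta=1/\sqrt m$. Then
$$\cos^{m-1}\theta=(1-1/m)^{(m-1)/2}>e^{-1/2}.\tag{5}$$

**The grammar.** Use letters $a_i,b_i,d_i,p_i,q_i$ for $1\le i\le m$, and put
$$u_i=\cos\theta\,a_i+\sin\theta\,b_i,\qquad u_i^\perp=-\sin\theta\,a_i+\cos\theta\,b_i .$$
Thus $a_i=\cos\theta\,u_i-\sin\theta\,u_i^\perp$. For $\delta\ge0$, define
$$G_i=(u_i,d_i),\qquad E_i=(p_i,q_i)+\delta\,(b_i,d_i).$$
Fix any binary tree shape with $m$ leaves, which we call slots. For a set $I$ of slots, put
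$$G_I=\bigotimes_{i\in I}G_i,\qquad W_I=\sum_{i\in I}E_i\otimes G_{I\setminus\{i\}},$$
where the factor with index $i$ occupies slot $i$.

Let $f_\delta=W_{\{1,\dots,m\}}$. This is a nonnegative function supported on finitely many trees, all of one shape with $4m-1$ nodes. After normalization it is the distribution of a PCFG, with one nonterminal for each subtree that occurs. By (1), normalization scales errors and singular values alike, so we omit it.

**Singular values.** A nonzero row of $H_{f_\delta}$ identifies a node of the shape by the address of its hole. A nonzero column identifies a node by its letters. So $H_{f_\delta}$ is block diagonal, with one block per node.

The root block is the single row $f_\delta$. At a non-root node covering a set $I$ of whole slots,
$$f_\delta=G_I\otimes W_{I^c}+W_I\otimes G_{I^c}.$$
This block has rank two for all $\delta\ge0$, because $G_I$ and $W_I$ are linearly independent for every nonempty $I$.

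For the two leaves in slot $i$, write $G$ and $W$ for the tensors on the other slots. Then
$$f_\delta=(u_i,d_i)\otimes W+(p_i,q_i)\otimes G+\delta\,(b_i,d_i)\otimes G .$$
The block of the right leaf has rank two. The block of the left leaf is the direct sum of the column $p_i$ and the matrix
$$M_i=Wu_i^\top+\delta\,Gb_i^\top$$
on the columns $a_i,b_i$. This matrix has rank one for $\delta=0$ and rank two for $\delta>0$.

Hence $f_0$ has rank $1+2(4m-2)=k$, and $f_\delta$ has rank $k+m$ for $\delta>0$. As $\delta\to0$, the largest $k$ singular values have positive limits. The other $m$ are the second singular values of the $M_i$. For small $\delta$, therefore,
$$s\le\max_i\|M_iu_i^\perp\|=\delta\cos\theta,\tag{6}$$
and $s_k/s\to\infty$. The leading right singular direction of $M_i$ tends to that of $u_i$, so $Qa_i\to\cos\theta\,u_i$.

**Proof of (i).** For $x_i\in\operatorname{span}(a_i,b_i)$, let $t[x_1,\dots,x_m]$ have $(x_i,d_i)$ in slot $i$. Then
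$$f_\delta(t[x_1,\dots,x_m])=\delta\sum_i\langle x_i,b_i\rangle\prod_{j\ne i}\langle x_j,u_j\rangle .\tag{7}$$
Take $t=t[a_1,\dots,a_m]$, so that $f_\delta(t)=0$.

The discarded right singular vectors are supported on the letters $a_i,b_i$. Thus $\Pi$ fixes each $\omega_{d_i}$ and every product $S\xi\circ S\xi'=S(\xi,\xi')$. Its only effect on $t$ is to replace $\omega_{a_i}$ by $SQa_i$. By (7),
$$\hat f_\delta(t)=f_\delta(t[Qa_1,\dots,Qa_m])=\delta\big(\sqrt m\cos^m\theta+o(1)\big).$$
Together with (6) and the strict inequality (5), this proves (i) for small $\delta$.

**Proof of (ii).** Consider the telescoping identity
$$\nu:=t-\cos^m\theta\;t[u_1,\dots,u_m]=-\sin\theta\sum_{i=1}^m\cos^{i-1}\theta\;t[u_1,\dots,u_{i-1},u_i^\perp,a_{i+1},\dots,a_m].$$
The $i$th term has the form $\kappa_i[u_i^\perp]$ for a combination $\kappa_i$ of contexts. We have $H_{f_0}u_i^\perp=0$. We also have $\kappa_i^\top H_{f_0}=0$, because every tree in the support of $f_0$ has some $q_j$ at a position where $\kappa_i$ has $d_j$.

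Suppose that $g$ has rank at most $k$ and is within $\frac12\sqrt{m/e}\,s$ of $f_\delta$ on all soft trees with at most $8m$ nodes. By (6), $g-f_0=O(\delta)$ on these trees. Apply Lemma 4 to the block of all contexts and trees with at most $4m-1$ nodes. It gives $g(\nu)=O(\delta^2)$.

By (7), $f_\delta(\nu)=-\delta\sqrt m\cos^m\theta$. Since $\nu$ combines two soft trees with coefficients of modulus at most one,
$$\delta\sqrt m\cos^m\theta-O(\delta^2)\le|(f_\delta-g)(\nu)|\le\sqrt{m/e}\;\delta\cos\theta .$$
This contradicts (5) once $\delta$ is below a threshold independent of $g$.

**Two letters.** Let $\ell$ be the least power of two with $2^\ell\ge5m$. Encode the $5m$ letters by distinct complete binary trees with $\ell$ leaves labelled in $\{0,1\}$. Choose the codes of $a_i$ and $b_i$ to differ at every leaf.

The old Hankel blocks are unchanged. There is one new block, whose columns are the proper subtrees of codes. There are at most $2\cdot2^{\ell/2}<10m$ of these.

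A row of the new block has its hole strictly inside a code. It shows the other code in that slot and at least one leaf of the current code, and these determine the missing subtree. So each row has one nonzero entry, and the columns are orthogonal. Each column is already nonzero for $f_0$, so for small $\delta$ all the new singular values are kept.

Thus $Q$ fixes every proper subtree of a code. By (1), the truncation has the same value on the encoded tree as it had on $t$. ∎

## D Proof of Theorem 5

Put $u=\cos\theta\,a+\sin\theta\,b$ and $u^\perp=-\sin\theta\,a+\cos\theta\,b$, and write tensor products as concatenation. For $I\subseteq\{1,\dots,m\}$, let $u_I$ be the soft string of length $m$ with $u^\perp$ at the positions in $I$ and $u$ elsewhere. For $0\le\delta<1/\pi$, define
$$f_\delta=a\,u^m\,b+b\,u^m\,a+\delta\sum_{i<j}\frac{a\,u_{\{i,j\}}\,a}{j-i}.$$

**Singular values.** The Hankel matrix has one block for each prefix length. The two extreme blocks have rank one and norm $\|f_\delta\|\ge1$.

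Cut after $p+1$ letters, where $0\le p\le m$. Let $u_I'$ and $u_I''$ denote the analogues of $u_I$ on the positions up to $p$ and after $p$. The block is the sum of three matrices:
$$(a\,u'_\emptyset)\Big(u''_\emptyset\,b+\delta\sum_{p<i<j}\frac{u''_{\{i,j\}}a}{j-i}\Big)^{\!\top},\qquad\Big(b\,u'_\emptyset+\delta\sum_{i<j\le p}\frac{a\,u'_{\{i,j\}}}{j-i}\Big)(u''_\emptyset\,a)^\top,$$
$$\delta\sum_{i\le p<j}\frac{(a\,u'_{\{i\}})(u''_{\{j\}}a)^\top}{j-i}.$$
Their row spaces are mutually orthogonal, and so are their column spaces. The first two have rank one and norm at least one. In orthonormal coordinates, the third is $\delta$ times a section of the Hilbert matrix. By Hilbert's inequality its norm is at most $\pi\delta$.

So $f_0$ has rank $2+2(m+1)=k$. For $\delta>0$, the truncation discards exactly the third summands. Hence $s\le\pi\delta<s_k$ and $1\le n-k\le m^2$.

**Proof of (i).** Let $w=a^{m+2}$. We have $Q\lambda=\lambda$ and $Qa=a$. Since $a=\cos\theta\,u-\sin\theta\,u^\perp$, we also have
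$$Q(a\,u^j\,a)=\cos\theta\;u^{j+1}a\qquad(0\le j<m).$$
As $Qf_\delta=f_\delta$, equation (1) gives $\hat f_\delta(w)=\cos^m\theta\,f_\delta(a\,u^m\,a)=0$. On the other hand,
$$f_\delta(w)=\frac{\delta\cos^{m-2}\theta}{m}\sum_{i<j}\frac1{j-i}=\delta\cos^{m-2}\theta\sum_{j=2}^m\frac1j>\frac{\delta\ln(m/2)}{\sqrt e}.$$
Since $s\le\pi\delta$ and $\pi\sqrt e<6$, part (i) follows.

**Proof of (ii).** Put $\bar a=\cos\theta\,u+\sin\theta\,u^\perp$ and
$$\nu=a\,(a^m+\bar a^{\,m}-2\cos^m\theta\;u^m)\,a .$$
Then $f_\delta(\nu)=2f_\delta(w)$. Moreover, $\nu$ is a combination of terms $a\,u_I\,a$ with $|I|\ge2$. Cut each term just after its first $u^\perp$. Both halves contain a factor $u^\perp$, so $H_{f_0}$ annihilates both.

Suppose that $g$ has rank at most $k$ and is within $\frac1{12}\ln(m/2)s$ of $f_\delta$ on all soft strings of length at most $2m+4$. Lemma 4 gives $g(\nu)=O(\delta^2)$. The three coefficients in the definition of $\nu$ have total modulus at most four, so
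$$\frac{2\delta\ln(m/2)}{\sqrt e}-O(\delta^2)\le\frac{\pi\delta\ln(m/2)}3 .$$
This is false for small $\delta$. ∎

## E Proof of Theorem 6

The upper bounds are Theorems 2 and 3. For the lower bounds, take $m=\lfloor N/8\rfloor$ in Theorem 4 and $m=\lfloor\sqrt N\rfloor$ in Theorem 5. These examples have input size at most $M$, at most $k$ kept states and at most $d$ discarded states. It remains to pad the two counts.

For a fresh letter $z$ and $\gamma>0$, add $\gamma\,(z,z)$ to $f$, or $\gamma\,zz$ in the string case. This creates one new singular value, equal to $\sqrt2\gamma$ for trees and $\gamma$ for strings. The root block, or each of the two extreme blocks for strings, keeps rank one and grows in norm. All other blocks are unchanged.

Taking $\gamma$ large adds a kept state, and taking it small adds a discarded one. Neither changes the largest discarded singular value. By (1) and $Qf=f$, neither changes the error on the test input. This proves both estimates.

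For the last claim, start from Theorem 4 with $s_k>2s$, and add $K-k$ singular values equal to $2s$. The new $(k+1)$st singular value is at most $2s$. Truncation to $K$ states discards the same directions as before, so its error is at least $\sqrt{m/e}\,s\ge\frac1{10}\sqrt k\cdot2s$. The function is still nonnegative and finitely supported, so it normalizes to a PCFG distribution. ∎

## F Proof of Theorem 7

The output has $|\mathcal H|+k\le(1+1/\eta)k$ states. Let $\tilde\omega(t)$ be the image under $J$ of the vector it computes on $t$, so that $\tilde f(t)=\alpha^\top\tilde\omega(t)$. By induction, $\tilde\omega(t)=\omega(t)$ for heavy $t$. For light trees,
$$\tilde\omega(\sigma)=\Pi\omega_\sigma,\qquad\tilde\omega((t_1,t_2))=\Pi(\tilde\omega(t_1)\circ\tilde\omega(t_2)).$$

Call a tree *minimally light* if it is light and all its proper subtrees are heavy. Such a tree has leverage at most $\eta$ and satisfies $\tilde\omega=\Pi\omega$. Let $\ell(t)$ be the number of nodes of $t$ whose subtrees are minimally light. Lemma 1(b) and induction give
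$$\|\tilde\omega(t)\|_-\le\eta^{\ell(t)/2}.\tag{8}$$

Put
$$C=\big(1+11\sqrt\eta\,(1+\ln5k)\big)s,\qquad\phi(\ell)=\sum_{i=0}^{\ell-1}\eta^{i/2}.$$
We prove by induction on $|t|$ that
$$\|\omega(t)-\tilde\omega(t)\|_+\le C\,\phi(\ell(t)).\tag{9}$$
By Lemma 1(a), this implies the upper bound.

For heavy $t$, both sides vanish. For light $t$, choose a spine $t_0,\dots,t_L=t$ with $t_0$ minimally light. Let $\tau_j$ be its side trees and $B_j$ its steps. Every $t_j$ is light, $\ell(t_0)=1$, and $\ell(t_j)=\ell(t_{j-1})+\ell(\tau_j)$.

First project along the spine only, keeping the side trees exact. That is, put $y_0=\Pi\omega(t_0)=\tilde\omega(t_0)$ and $y_j=\Pi B_jy_{j-1}$. Theorem 1, with $\rho\le\sqrt\eta$ and $R=5k$, gives
$$\|\omega(t)-y_L\|_+\le C=C\phi(1).$$

Next account for the side trees. If $t_j=(t_{j-1},\tau_j)$, then
$$y_j-\tilde\omega(t_j)=\Pi B_j\big(y_{j-1}-\tilde\omega(t_{j-1})\big)+\Pi\Big(\tilde\omega(t_{j-1})\circ\big(\omega(\tau_j)-\tilde\omega(\tau_j)\big)\Big),$$
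and the other orientation is symmetric. By Lemma 1(b), (8) and the induction hypothesis, the last term has $\|\cdot\|_+$ at most
$$C\,\eta^{\ell(t_{j-1})/2}\,\phi(\ell(\tau_j))=C\big(\phi(\ell(t_j))-\phi(\ell(t_{j-1}))\big).$$
Since $\Pi B_j$ contracts $\|\cdot\|_+$, summing gives $\|y_L-\tilde\omega(t)\|_+\le C(\phi(\ell(t))-\phi(1))$. This proves (9).

**Strings.** Call $w$ heavy if all its suffixes have leverage above $\eta$. The letter $\sigma$ sends $\mathbf e_w$ to $\mathbf e_{\sigma w}$ when $\sigma w$ is heavy, and acts as $\Pi A_\sigma J$ on the other basis vectors. The starting vector is $\mathbf e_\lambda$ if $\lambda$ is heavy, and $\Pi\omega(\lambda)$ otherwise. One application of Theorem 1, starting at the shortest light suffix, bounds the error by $C$.

**The converse.** Let $f=\sum_{i=1}^N(a_i,b_i)$, or $\sum_{i=1}^Na_ib_i$ for strings, with $N>k$ and all letters distinct. Apart from at most two singular values equal to $\sqrt N$, all singular values are one. Thus $s_{k+1}=1$.

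Suppose that a $K$-state automaton computes a function $g$ within $c<1/2$ of $f$ everywhere. The matrix $[g((a_i,b_j))]_{i,j}$ is a submatrix of $H_g$, so its rows lie in a space of dimension at most $K$. In the maximum norm, these rows have norm at most $3/2$ and pairwise distance at least $1-2c$. Comparing volumes of balls in that space gives
$$N\le\Big(1+\frac3{1-2c}\Big)^K,$$
which fails for large $N$. ∎
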